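# THE BEST SEED KERNEL FOR THE FIRST DERIVATIVE OF A DENSITY, AND THE LIPSCHITZ ORDERS AT WHICH IT IS MINIMAX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Mynbaev, Martins-Filho, and Aipenova (2016) estimate the $m$th derivative of a density under a Lipschitz condition of order $2k$, combining $k$ dilations of a seed kernel whose $m$th derivative is square integrable. We measure accuracy at a point by the length of an equal-tailed, fixed-length confidence interval that is valid over the Lipschitz class. For $m=1$ and every $k$, we find the best such seed explicitly. It is a density, and among nonnegative seeds it also minimizes the asymptotic integrated mean squared error. The resulting estimator is asymptotically minimax among all estimators, constant included, if and only if $k\le 6$. For $k\ge7$ it is beaten by an estimator built from an unbounded seed. For every $m\ge1$, the class contains an asymptotically minimax estimator when $k\le6$, and we give an explicit lower bound on its loss as $k\to\infty$. In terms of sample size, that loss is a factor of at least $1.48$ for $m=1$ and $4.36$ for $m=2$.*

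**Keywords:** Density derivative estimation; Lipschitz conditions; optimal kernels; minimax lower bounds

**AMS-MS classifications:** 62G07; 62G20; 62C20

**JEL classifications:** C14; C18

## 1. INTRODUCTION

Suppose $X_1,\dots,X_n$ are independent with common density $f$, and fix $x\in\mathbb R$ and integers $m,k\ge1$. Extending Mynbaev and Martins-Filho (2010), Mynbaev, Martins-Filho, and Aipenova (2016), henceforth MMA, estimate $f^{(m)}(x)$ by

$$\hat f_k^{(m)}(x)=\frac1{nh_n^{m+1}}\sum_{j=1}^nM_k^{(m)}\Big(\frac{x-X_j}{h_n}\Big),\qquad M_k(t)=\sum_{s=1}^k\frac{d_s}{s}K\Big(\frac ts\Big).\tag{1}$$

Here $K$ is a symmetric seed kernel, $C_{2k}^l$ are the binomial coefficients, and $d_s=2(-1)^{s+1}C_{2k}^{k+s}/C_{2k}^k$. Their bias bound rests on the Lipschitz condition

$$|\Delta_t^{2k}f^{(m)}(x)|\le Ht^{2k}\quad\text{for }|t|\le\varepsilon,\tag{2}$$

where $\Delta_t^{2k}g(x)=\sum_{|s|\le k}(-1)^{s+k}C_{2k}^{s+k}g(x+st)$. MMA optimize the bandwidth and compare three seeds by simulation. This leaves two questions. Which seed is best, and can any other procedure make better use of Eq. (2)?

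Optimal kernels have been studied by Epanechnikov (1969), Müller (1984), and Hansen (2005), among others. Sacks and Ylvisaker (1981) treat a pointwise bound on a Taylor remainder. Donoho and Liu (1991), Donoho (1994), and Armstrong and Kolesár (2018) reduce minimax problems over convex classes to the search for a least favorable pair of functions, and our lower bound follows their strategy. When $k=1$, Eq. (2) is a bound of Taylor type, and the best kernel for $m=1$ is the familiar biweight (cf. Terrell, 1990). When $k\ge2$, Eq. (2) links $k$ different scales, and we know of no earlier solution of the extremal problem.

In this paper, we solve it for $m=1$ and all $k$, among seeds with a square integrable derivative. We then show that the solution is asymptotically minimax for confidence interval length exactly when $k\le6$. Thus, of the orders $k=1,2,3,4,8$ simulated by MMA, the first four can be made fully efficient for $f'(x)$ and the last cannot. Sufficiency of $k\le6$, and failure for large $k$, hold for every $m\ge1$. The results are governed by the zeros of

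$$D(z)=D_k(z)=\sum_{s=1}^kd_ss^{-z}.\tag{3}$$

Section 2 computes the worst-case accuracy of an arbitrary seed. Section 3 states the optimality results, Section 4 compares the best seed with the Gaussian, and Section 5 concludes. Lemmas and proofs appear in the appendix.

## 2. SEEDS AND THEIR WORST-CASE ACCURACY

Write $a=2m+1$ and $C=C_{2k}^k$. Let $\|\cdot\|$ be the norm of $L_2=L_2(\mathbb R)$, and understand derivatives of kernels in the weak sense. A *seed* is an even integrable function $K$, not depending on $n$, such that

$$\int K=1,\qquad\beta(K)=\int t^{2k}|K(t)|\,dt<\infty,\qquad M_k^{(m)}\in L_2.$$

A seed is *regular* if also $K^{(m)}\in L_2$. Every seed covered by the bias and variance bounds in Theorem 3 of MMA is regular. The same $k$ is used in Eqs. (1) and (2) throughout.

**Assumption 1.**

(a) *For given $H,\varepsilon,q,L>0$, $\mathcal F$ is the class of $m$ times continuously differentiable densities that satisfy Eq. (2), $f(x)\le q$, and $\sup|f^{(m)}|\le L$.*¹

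(b) *Some member of $\mathcal F$ equals $q$ in a neighborhood of $x$.*

Part (b) ensures that the bound $q$ is effective. For $m=1$ it holds whenever $L>q^2$, because densities symmetric about $x$ have $\Delta_t^{2k}f'(x)=0$. For any $m$ it holds if $2k\varepsilon q<1$ and $L$ is large.

Fix $\alpha\in(0,1/2)$ and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law. Following Huber (1968), we measure the accuracy of an estimator $Y_n$ by

$$\ell_n(Y_n)=\inf\Big\{\ell\ge0:\ \sup_{f\in\mathcal F}\max_{\pm}P_f\big(\pm(Y_n-f^{(m)}(x))>\ell\big)\le\alpha\Big\}.$$

This is the half-length of the shortest interval $Y_n\pm\ell$ that misses on each side with probability at most $\alpha$. Let $\ell_n^*$ be the infimum of $\ell_n(Y_n)$ over all estimators. We call $Y_n$ *asymptotically minimax* if $\ell_n(Y_n)\sim\ell_n^*$, that is, if their ratio tends to one.

**Theorem 1.** *Let Assumption 1 hold, let $K$ be a seed, and let $h_n\to0$ and $nh_n\to\infty$. Put $B_n=H\beta(K)h_n^{2k}/C$ and $s_n^2=q\|M_k^{(m)}\|^2/(nh_n^a)$. Then*

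$$\ell_n(\hat f_k^{(m)}(x))\sim B_n+z_\alpha s_n,\qquad\sup_{f\in\mathcal F}E_f\big(\hat f_k^{(m)}(x)-f^{(m)}(x)\big)^2\sim B_n^2+s_n^2.$$

After minimization over $h_n$, both expressions depend on the seed only through

$$T(K)=\|M_k^{(m)}\|^2\beta(K)^{a/(2k)},\tag{4}$$

which is unchanged when $K$ is rescaled. With $\theta=4k/(4k+a)$ and $A=\theta^{-\theta}(1-\theta)^{\theta-1}$, the minimum of $B_n+z_\alpha s_n$ is $\Psi_n(T(K))$, where

$$\Psi_n(T)=A\Big(\frac HC\Big)^{1-\theta}\Big(\frac{z_\alpha^2qT}{n}\Big)^{\theta/2}.\tag{5}$$

A ratio of two values of $T$ is therefore the ratio of the sample sizes needed for equal accuracy. Let $T^*_{k,m}$ be the infimum of $T$ over regular seeds, and $T^\circ_{k,m}$ its infimum over all seeds.

## 3. OPTIMALITY OF $\hat f_k^{(m)}(x)$

### 3.1. The Best Regular Seed for the First Derivative

Define $b_j$ by $1/D(z)=\sum_{j\ge1}b_jj^{-z}$. Equivalently, $b_1=1/d_1$ and $\sum_{s\mid j,\,s\le k}d_sb_{j/s}=0$ for $j\ge2$. Let

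$$N(t)=\Big(\frac{1-t^2}2-\frac{1-t^{2k+2}}{2k+2}\Big)\mathbf 1_{\{|t|\le1\}}.$$

**Theorem 2.** *Let $m=1$ and $k\ge1$. The function*

$$K^*(t)=\frac{3(2k+3)D(3)}{4k}\sum_{j\ge1}\frac{b_j}{j^2}N(jt)\tag{6}$$

*is a regular seed, positive on $(-1,1)$ and zero elsewhere. Up to rescaling, it is the only minimizer of $T$ among regular seeds, signed ones included, and*

$$T^*_{k,1}=\frac{3(2k+3)D(3)^2}{4k+3}\left[\frac{3D(3)}{(2k+1)(4k+3)D(2k+3)}\right]^{3/(2k)}.\tag{7}$$

The sum in Eq. (6) is finite for each $t\ne0$. For $k=1$ it gives the biweight, and for $k=2$ a multiple of $\sum_{i\ge0}16^{-i}N(2^it)$.

Theorem 2 also gives the best constant in Theorem 5 of MMA for $m=1$. With a nonnegative seed and their optimal bandwidth, their approximation to the integrated mean squared error equals

$$A\big(\|f^{(2k+1)}\|/C\big)^{2(1-\theta)}\big(T(K)/n\big)^\theta.$$

Hence $K^*$ minimizes it among nonnegative regular seeds, for every density to which that theorem applies.²

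### 3.2. A Lower Bound for All Estimators

**Theorem 3.** *Let Assumption 1 hold, with $m\ge1$ and $k\le6$. Then $\ell_n^*\sim\Psi_n(T^*_{k,m})$. Some regular seed attains $T^*_{k,m}$. With that seed and the bandwidth minimizing $B_n+z_\alpha s_n$, the estimator $\hat f_k^{(m)}(x)$ is asymptotically minimax.*

For $m=1$, Eqs. (5) and (7) thus give the minimax constant in closed form.

### 3.3. Improvement by Singular Seeds

If $D(z)=0$, the transformation from $K$ to $M_k$ annihilates $|t|^{z-1}$. When $\operatorname{Re}z>0$, this function is integrable at the origin, so a seed can carry a singularity that does not appear in the kernel. Such zeros exist exactly when $k\ge7$.

**Theorem 4.** *(a) For every $k\ge7$, $T^\circ_{k,1}<T^*_{k,1}$. Hence, under Assumption 1 with $m=1$, no regular seed and no bandwidths with $h_n\to0$, $nh_n\to\infty$ make $\hat f_k^{(1)}(x)$ asymptotically minimax.*

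*(b) For every $m\ge1$,*

$$\limsup_{k\to\infty}\frac{T^\circ_{k,m}}{T^*_{k,m}}\le\frac1{\gamma_m},\qquad\gamma_m=\frac2{\pi^{2m}}\big[(2m+1)!!\,(1-4^{-m})\,\zeta(2m+1)\big]^2>1,$$

*where $\zeta$ is the Riemann zeta function. In particular, $\gamma_1=81\zeta(3)^2/(8\pi^2)>1.48$ and $\gamma_2>4.36$.*

By Theorem 1, the same seeds also reduce the worst-case mean squared error. The proof of (b) reflects zeros by a Blaschke product. Such products over the zeros of $\zeta$ are familiar from work on Nyman's criterion (Burnol, 2001), and binomial approximations to $\zeta$ like Eq. (3) appear in Biane, Pitman, and Yor (2001). No unproved hypothesis about $\zeta$ is used.

## 4. NUMERICAL COMPARISON

The Gaussian seed performed best among the three that MMA tried. For $m=1$ it has

$$T(K)=\frac{((2k-1)!!)^{3/(2k)}}{\sqrt{2\pi}}\sum_{s,j=1}^k\frac{d_sd_j}{(s^2+j^2)^{3/2}}.$$

Table 1 evaluates this formula and Eq. (7) at the orders they considered.

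**Table 1.** The Gaussian Seed and the Best Regular Seed, $m=1$.

| $k$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| $T$, Gaussian seed | 0.141 | 0.504 | 1.016 | 1.644 | 5.032 |
| $T^*_{k,1}$ | 0.116 | 0.352 | 0.606 | 0.848 | 1.608 |
| Ratio | 1.22 | 1.43 | 1.68 | 1.94 | 3.13 |

The choice of seed matters more at the higher orders. At $k=4$, the Gaussian asymptotically needs almost twice as many observations as $K^*$, under both the pointwise and the integrated criteria.

## 5. CONCLUSION

For $k\le6$, the construction of MMA with its best seed gives asymptotically shortest equal-tailed intervals for every derivative. For the first derivative we have found that seed and shown that six is the exact limit. We have not determined the minimax constant for $k\ge7$. For $m\ge2$, we have proved that regular seeds are inefficient only when $k$ is sufficiently large.

## NOTES

1. The perturbations in our proofs are infinitely differentiable away from $x$. The theorems therefore remain true if members of $\mathcal F$ must also satisfy a Lipschitz condition at every other point, with unrestricted constant and radius, as in MMA.
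2. A restriction such as nonnegativity is needed here. For signed kernels the leading bias constant can be made arbitrarily small (Mynbaev, Nadarajah, Withers, & Aipenova, 2014).

## APPENDIX A: LEMMAS AND PROOFS

We take $x=0$, write $M[K]$ for the kernel generated by $K$, and put

$$S_lg(t)=\sum_sd_ss^{-l}g(st).$$

The $d_s$ alternate in sign, $|d_{s+1}/d_s|=(k-s)/(k+s+1)$, and $d_s=0$ for $s>k$. Also $D(0)=1$, and $D>0$ on $[0,\infty)$. For even $u$,

$$\Delta_t^{2k}u(0)=(-1)^{k+1}C\,(S_0u(t)-u(0)).$$

We fix a smooth even cutoff $\chi$, with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. On any unit interval $I$, Taylor's formula and the equivalence of norms on polynomials give

$$\max_{i\le m}\sup_I|g^{(i)}|\le c_m\Big(\int_I|g|+\sup_I|g^{(m)}|\Big).\tag{A.1}$$

**Lemma 1.** *For every $k$, $1/D=E(1-U)$, where $E$ and $U$ are Dirichlet series with nonnegative coefficients, the first coefficient of $E$ is positive, $E(3/2)<\infty$, and $U(3/2)<1$. In particular, $\sum|b_j|j^{-3/2}<\infty$, and $D(z)\ne0$ for $\operatorname{Re}z\ge3/2$.*

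*Proof.* For $k=1$ and $k=2$ we have $D=1$ and $D=\frac43(1-2^{-z}/4)$, so we take $U=0$.

Let $k\ge3$. Put $\eta_l(z)=\sum_{s\le l}(-1)^{s+1}s^{-z}$ and

$$P(z)=\frac{1-2^{-z}}{1-2^{1-z}}=1+\sum_{i\ge1}2^{i-1}2^{-iz}.$$

Comparing coefficients gives

$$(1-2^{-z})\eta_l(z)=(1-2^{1-z})\sum_{j\le l,\ j\text{ odd}}j^{-z}+\sum_{l/2<j\le l}(2j)^{-z}.$$

Thus $P\eta_l$ has nonnegative coefficients. Since $|d_s|$ decreases, $D/d_1$ is a convex combination of the $\eta_l$. Hence $PD/d_1=1+U$, where $U$ has nonnegative coefficients and no constant term.

Let $y=|d_2|/d_1\in[2/5,1)$. Then $d_3/d_1\le y^2$, and

$$D(3/2)/d_1\le1-2^{-3/2}y+3^{-3/2}y^2<0.89,$$

by convexity and evaluation at the endpoints. As $P(3/2)<2.21$, we get $U(3/2)<1$. Take $E=d_1^{-1}P\sum_{i\ge0}U^{2i}$. ■

**Lemma 2.** *(a) If $k\le6$, then $D(z)\ne0$ for $\operatorname{Re}z\ge0$, and $\sup_{y>0}\sum_{y\le j<2y}|b_j|<\infty$. (b) If $k\ge7$, then $D$ has a zero with positive real part.*

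*Proof.* (a) For $k=1,\dots,5$, the ratio $\sum_{s\ge2}|d_s|/d_1$ equals $0,\frac14,\frac7{15},\frac{37}{56},\frac{176}{210}$. A geometric series then gives $\sum|b_j|<\infty$ and both claims.

For $k=6$, write $w_p=p^{-z}$. Then

$$462D=792-495w_2+220w_3-66w_2^2+12w_5-w_2w_3=792\Big(1-\frac{w_2}{220}\Big)(1-V),$$

where

$$792V=\frac{491.4w_2+66w_2^2-12w_5}{1-w_2/220}-220w_3.$$

Since $569.4\cdot220/219+220=792$, the absolute values of the coefficients of $V$ form a probability distribution on $\{2,3,\dots\}$. Start at 1 and multiply repeatedly by independent draws from it. The $j$th coefficient of $1/(1-V)$ is bounded in modulus by the probability of visiting $j$, and the walk visits $[y,2y)$ at most once. The coefficients of $(1-w_2/220)^{-1}$ are summable, so the bound on $b_j$ follows.

If $V(z)=1$ with $\operatorname{Re}z\ge0$, equality in the triangle inequality forces $2^{-z}=1$ and $3^{-z}=-1$. This is impossible because $\log3/\log2$ is irrational.

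(b) Following Bohr (1913), write $D(z)=Q((p^{-z})_p)$, where $Q$ is a polynomial with one variable $w_p$ for each prime $p\le k$.

For $7\le k\le10$, take $w_2=1$, $w_3=-1$, and the other variables zero. Then

$$Q=(d_1-|d_2|-d_3)+(|d_6|-|d_4|)+(d_9-|d_8|)<0,$$

because the first bracket equals $-d_1(k-7)(k+1)/((k+2)(k+3))$.

For $k\ge11$, take $w_2=1$ and the other variables zero. Then $Q\le d_1-|d_2|-|d_4|<0$, because $(k-1)(k-2)(k-3)>3(k+3)(k+4)$.

In both cases $Q(0)>0$, so $Q$ vanishes in the open unit polydisc. Let $\sigma_0>0$ be the largest $\sigma$ for which it vanishes in $\{|w_p|\le p^{-\sigma}\}$. For $\sigma>\sigma_0$, the maximum principle for $1/Q$ shows that the minimum of $|Q|$ on this polydisc is attained on the torus $\{|w_p|=p^{-\sigma}\}$. Letting $\sigma\downarrow\sigma_0$ gives a zero $(\omega_pp^{-\sigma_0})_p$ with all $|\omega_p|=1$.

By Kronecker's theorem, there are real $\tau_l$ with $p^{-i\tau_l}\to\omega_p$ for each $p$. Then $D(z+i\tau_l)$ converges locally uniformly to a nonconstant function vanishing at $\sigma_0$. Hurwitz's theorem gives the required zero. ■

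**Lemma 3.** *(a) If $K^{(m)}\in L_2$, then $\|M[K]^{(m)}\|=\|S_mK^{(m)}\|$. The operator $S_m$ has the bounded inverse $g\mapsto\sum b_jj^{-m}g(j\,\cdot)$ on $L_2$. (b) The infimum $T^*_{k,m}$ is positive, is attained, and is also the infimum over smooth compactly supported seeds.*

*Proof.* (a) The substitution $t=sjy$ gives

$$(sj)^{-m-1}\int K^{(m)}(t/s)K^{(m)}(t/j)\,dt=(sj)^{-m}\int K^{(m)}(jy)K^{(m)}(sy)\,dy.$$

Multiply by $d_sd_j$ and sum. The series for the inverse converges in operator norm by Lemma 1.

(b) Let $J(K)=\beta(K)+\|M[K]^{(m)}\|$. Its minimum over rescalings of $K$ is $AT(K)^{\theta/2}$, so it suffices to minimize $J$.

Along a minimizing sequence, $\beta(K_i)$ and, by (a), $\|K_i^{(m)}\|$ are bounded. Hence $K_i$ is bounded in the Sobolev space $W_2^m$ of every bounded interval. A subsequence converges locally uniformly to some $K$, with $K_i^{(m)}\to K^{(m)}$ weakly. The bound $\int_{|t|>R}|K_i|\le R^{-2k}\beta(K_i)$ gives $\int K=1$. By Fatou's lemma and weak lower semicontinuity, $K$ is a minimizer. Since $M[K]$ is integrable with integral one, $T(K)>0$.

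Finally, a regular seed has a bounded Fourier transform and so lies in $W_2^m(\mathbb R)$. Truncation and mollification approximate it both there and in $L_1((1+t^{2k})dt)$. ■

Call a compactly supported $g\in C^m(\mathbb R)$ *admissible* if $u=g^{(m)}$ is even and $|S_0u(t)-u(0)|\le t^{2k}$ for all $t$.

Let $f_*$ be the density in Assumption 1(b). Let $w$ be a smooth compactly supported density that vanishes on $[-k\varepsilon,k\varepsilon]$ and has $|w^{(m)}|\le L/2$. For $\kappa\in(0,1)$ define

$$f_0=(1-\kappa)f_*+\kappa w,\qquad f_\pm=f_0\pm\frac HCh^{2k+m}\Big(g(\cdot/h)-hw\int g\Big).\tag{A.2}$$

**Lemma 4.** *(a) If $g$ is admissible, then $f_\pm\in\mathcal F$ for all small $h$. (b) For every seed $K$, the supremum of $\int K(t)(S_0u(t)-u(0))\,dt$ over admissible $g$ is $\beta(K)$.*

*Proof.* (a) The functions $f_\pm$ integrate to one. For small $h$, nonnegativity and the bounds involving $q$ and $L$ follow from three facts: $f_0=(1-\kappa)q$ near zero, $f_0\ge\kappa w$, and $|f_0^{(m)}|\le(1-\kappa/2)L$.

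The perturbation contributes at most $Ht^{2k}$ to the left side of Eq. (2), and its contribution is also $O(h^{2k})$ uniformly in $t$. The contribution of $f_0$ vanishes on some $[-t_0,t_0]$ and is at most $(1-\kappa)Ht^{2k}$ for $t_0\le|t|\le\varepsilon$. So Eq. (2) holds for small $h$.

(b) The supremum is clearly at most $\beta(K)$. Choose a smooth even $\psi$, compactly supported away from zero, with $|\psi(t)|\le t^{2k}$ and $\int K\psi$ close to $\beta(K)$. Its Mellin transform $\tilde\psi(z)=\int_0^\infty\psi(t)t^{z-1}dt$ is entire and decreases rapidly in vertical strips.

The vertical translates of $D$ form a normal family, none of whose limits is identically zero. By Hurwitz's theorem, within a fixed vertical strip $D$ has boundedly many zeros per unit height, and $|D|$ is bounded below outside discs of any fixed radius around its zeros.

Take the radius small and follow the line $\operatorname{Re}z=-1/2$ upward, detouring around these discs. This gives a contour $\Gamma$ in $-3/4\le\operatorname{Re}z\le-1/4$, of bounded length per unit height, on which $1/D$ is bounded. For $t\ge0$ put

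$$g_0(t)=\operatorname{Re}\frac1{2\pi i}\int_\Gamma\frac{\tilde\psi(z)\,t^{m-z}}{D(z)(1-z)\cdots(m-z)}\,dz,\qquad g_0(-t)=(-1)^mg_0(t).$$

For $l\le m$, the derivative $g_0^{(l)}$ is continuous, vanishes at zero, and is $O(|t|^{m-l+3/4})$ at infinity. Since $S_0t^{-z}=D(z)t^{-z}$, Cauchy's theorem and Mellin inversion give $S_0g_0^{(m)}=\psi$.

Let $g=g_0\chi(\cdot/R)$. Then $S_0u=\psi$ on $|t|\le R/k$, and $\sup|S_0u|=O(R^{3/4})$. So $g$ is admissible for large $R$, and $\int KS_0u\to\int K\psi$ by dominated convergence. ■

**Theorem 1.** By Eq. (A.1), the derivatives of orders $0,\dots,m$ are uniformly bounded over $\mathcal F$. In particular, $\mathcal F$ is equicontinuous. Moving the $m$ derivatives from $M_k$ to $f$ in their convolution gives, for every seed, the bias representation of MMA:

$$E_f\hat f_k^{(m)}(0)-f^{(m)}(0)=\frac{(-1)^{k+1}}C\int K(t)\Delta_{h_nt}^{2k}f^{(m)}(0)\,dt.\tag{A.3}$$

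For each $t_0>0$ we have $\int_{|t|>t_0/h_n}|K|=o(h_n^{2k})$. So the absolute bias is at most $(1+o(1))B_n$, uniformly over $\mathcal F$.

Let $f_n\in\mathcal F$ with $f_n(0)\to vq$, where $0\le v\le1$. Under $f_n$, the variance of $Z_n=(\hat f_k^{(m)}(0)-E\hat f_k^{(m)}(0))/s_n$ tends to $v$, by dominated convergence. Lindeberg's condition holds because $M_k^{(m)}\in L_2$, the $f_n$ are uniformly bounded, and $nh_n\to\infty$. Thus $Z_n$ is asymptotically normal with mean zero and variance $v$. Every sequence in $\mathcal F$ has a subsequence of this kind, which proves both upper bounds.

For the lower bounds, fix $\delta\in(0,1)$ and use $f_+$ from Eq. (A.2) with $h=h_n$. By Eq. (A.3), its bias is

$$\frac HCh_n^{2k}\Big(\int K(t)(S_0u(t)-u(0))\,dt+o(1)\Big).$$

By Lemma 4(b), we can choose $g$ so that this eventually exceeds $(1-\delta)B_n$. Here $v=1-\kappa$. If $1-\kappa>(1-\delta)^2$, the error eventually exceeds $(1-\delta)(B_n+z_\alpha s_n)$ with probability greater than $\alpha$, and the mean squared error exceeds $(1-\delta)^2(B_n^2+s_n^2)$. Let $\delta\to0$. ■

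**Theorem 2.** Put $p=2k$ and $K_0=\sum b_jj^{-2}N(j\,\cdot)$. By Lemma 1, this series converges uniformly and its derivative converges in $L_2$. Also $S_2K_0=N$ and $S_1K_0'=N'$.

Let $U_j$ be the coefficients of $U$. Since $N$ is nonnegative and nonincreasing in $|t|$,

$$N(t)-\sum_jU_jj^{-2}N(jt)\ge(1-U(2))N(t).$$

By the factorization $1/D=E(1-U)$, the function $K_0$ is a nonnegative combination of dilations of the left side, with positive weight on the undilated term. Hence $K_0>0$ on $(-1,1)$.

On $[-1,1]$ we have $N'=t^{p+1}-t$. Therefore

$$\int N=\frac{2p}{3(p+3)},\qquad\frac{\int t^pN}{\int N}=\frac3{(p+1)(2p+3)},\qquad\frac{\|N'\|^2}{(\int N)^2}=\frac{3(p+3)}{2p+3}.$$

Termwise integration gives $\int K_0=\int N/D(3)$ and $\int t^pK_0=\int t^pN/D(p+3)$. Lemma 3(a) gives $\|M[K_0]'\|=\|N'\|$. Thus $K^*=K_0/\int K_0$, and $T(K^*)$ is the right side of Eq. (7).

To prove optimality, let $K$ be any locally absolutely continuous function with $K'\in L_2$. Polarizing Lemma 3(a) and integrating by parts,

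$$\int M[K]'M[K_0]'=\int(S_2K)'N'=\int Kr,\qquad r(t)=-\sum_sd_ss^{-3}N''(t/s).\tag{A.4}$$

Put $\lambda=(p+1)D(p+3)$. Almost everywhere,

$$D(3)-r(t)=\lambda t^p-\nu(t),\qquad\nu(t)=\sum_{s\le|t|}d_ss^{-3}\big((p+1)(t/s)^p-1\big).$$

The terms of $\nu$ alternate in sign and decrease in modulus, so $0\le\nu(t)\le d_1(p+1)t^p$. Since $D(p+3)\ge d_1/2$, we obtain

$$|D(3)-r(t)|\le\lambda t^p\ \text{ on }\mathbb R,\qquad D(3)-r(t)=\lambda t^p\ \text{ on }(-1,1).\tag{A.5}$$

Every regular seed therefore satisfies

$$D(3)\le\lambda\beta(K)+\int M[K]'M[K_0]'\le\lambda\beta(K)+\|N'\|\,\|M[K]'\|,\tag{A.6}$$

with equality throughout for $K^*$.

Suppose $T(K)\le T(K^*)$, and rescale $K$ so that $\beta(K)=\beta(K^*)$. Then $\|M[K]'\|\le\|M[K^*]'\|$. Eq. (A.6) forces equality here and in the Cauchy–Schwarz inequality, so $M[K]'=M[K^*]'$. By Lemma 3(a), $K=K^*$. ■

**Theorem 3.** Theorem 1 and Lemma 3(b) give the upper bound. Let $J^*=A(T^*_{k,m})^{\theta/2}$, the minimum of $J$ over regular seeds. We construct an admissible $g$ with $\|g\|<1$ and $g^{(m)}(0)$ arbitrarily close to $J^*$, and then compare $f_+$ with $f_-$.

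*Step 1: duality.* By homogeneity, every smooth, even, compactly supported $K$ satisfies

$$J^*\Big|\int K\Big|\le\beta(K)+\|M[K]^{(m)}\|.$$

Apply the Hahn–Banach theorem to the pairs $(t^{2k}K,M[K]^{(m)})$ in $L_1\times L_2$. It yields $\psi$ and $g_0$, with $|\psi(t)|\le t^{2k}$ and $\|g_0\|\le1$, such that

$$\int K(J^*-\psi)=(-1)^m\int g_0M[K]^{(m)}=(-1)^m\int K^{(m)}S_mg_0.$$

After symmetrization, $\psi$ is even and $g_0$ has the parity of $m$. The identity then holds for odd test functions as well. So $G=S_mg_0\in L_2$ has weak derivative $G^{(m)}=J^*-\psi$.

*Step 2: truncation and smoothing.* Fix $\delta>0$ and put $G_R=G\chi(\cdot/R)$. By Eq. (A.1), the derivatives of $G$ up to order $m$ are $O(R^{2k})$ on $[-2R,2R]$. The terms of $G_R^{(m)}$ in which $\chi$ is differentiated are thus $O(R^{2k-1})$, and they vanish for $|t|<R$. For large $R$, it follows that

$$|G_R^{(m)}(t)-J^*|\le(1+\delta)t^{2k}\quad\text{almost everywhere.}$$

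Let $\phi$ be a smooth density supported in a short interval to the left of 1, and put

$$G_1(t)=\int v^{-m}G_R(vt)\phi(v)\,dv.$$

Then $r=G_1^{(m)}$ is even, continuous, compactly supported, and smooth away from zero. It satisfies $|r(t)-J^*|\le(1+\delta)t^{2k}$ and

$$tr'(t)=-\int\big(G_R^{(m)}(vt)-J^*\big)(v\phi(v))'\,dv=O(t^{2k}).$$

We can make $G_1$ arbitrarily close to $G$ in $L_2$. By Lemma 3(a), we may therefore assume that the compactly supported function $g_1=\sum b_jj^{-m}G_1(j\,\cdot)$ has $\|g_1\|<1+\delta$.

*Step 3: continuity at zero.* This step uses $k\le6$. By Lemma 2(a), $\sum|b_j|j^{-\sigma}<\infty$ for all $\sigma>0$, so $g_1\in C^{m-1}(\mathbb R)$. Away from zero, $g_1^{(m)}(t)=\sum b_jr(jt)$ is a locally finite sum.

Choose $t_1>0$ beyond the support of $r$, and put $\varrho(y)=\frac d{dy}r(t_1e^{-y})$. This function vanishes for $y\le0$ and is $O(e^{-2ky})$. By Lemma 2(a),

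$$F(y)=\frac d{dy}g_1^{(m)}(t_1e^{-y})=\sum_jb_j\varrho(y-\log j)$$

is bounded. Its Laplace transform is $D(z)^{-1}\int_0^\infty\varrho(y)e^{-zy}dy$, which is holomorphic on a neighborhood of $\operatorname{Re}z\ge0$.

Newman's analytic theorem (Zagier, 1997) states that if $F$ is bounded and measurable and its Laplace transform has such an extension, then $\int_0^\infty F$ converges to the value of the extension at zero. Hence $g_1^{(m)}(t)\to r(0)/D(0)=J^*$ as $t\to0$.

So $g_1\in C^m(\mathbb R)$ and $S_0g_1^{(m)}=r$. The function $g=g_1/(1+\delta)$ is admissible, with $\|g\|<1$ and $g^{(m)}(0)=J^*/(1+\delta)$.

*Step 4: testing.* Define $h$ and $\rho_n$ by

$$\rho_n=\frac HCh^{2k}=z_\alpha\Big(\frac q{nh^a}\Big)^{1/2},$$

so that $\rho_nJ^*=\Psi_n(T^*_{k,m})$. Use Eq. (A.2) with $\kappa<1-\|g\|^2$. For large $n$, we have $f_\pm\in\mathcal F$ and $f_\pm^{(m)}(0)=\pm\rho_ng^{(m)}(0)$.

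Write $f_\pm=f_0(1\pm\xi_n)$. Then $\int\xi_nf_0=0$, $\sup|\xi_n|\to0$, and

$$n\int\xi_n^2f_0\to\tau^2=\frac{z_\alpha^2\|g\|^2}{1-\kappa}<z_\alpha^2.$$

By Taylor expansion and the central limit theorem, the log-likelihood ratio of $f_+$ to $f_-$ is asymptotically normal under $f_\pm$, with mean $\pm2\tau^2$ and variance $4\tau^2$. By the Neyman–Pearson lemma, the smallest sum of the two testing errors tends to $2\Phi(-\tau)>2\alpha$, where $\Phi$ is the standard normal distribution function.

If $\ell_n(Y_n)<\rho_ng^{(m)}(0)$, the test that selects $f_+$ when $Y_n>0$ has both errors at most $\alpha$. This is impossible for large $n$. Hence $\ell_n^*\ge\Psi_n(T^*_{k,m})/(1+\delta)$ eventually. Let $\delta\to0$. ■

**Theorem 4.** (a) We use the notation from the proof of Theorem 2. Let

$$\Lambda(K)=\lambda\beta(K)+\|N'\|\,\|M[K]'\|-D(3)\int K,$$

so that $\Lambda(K^*)=0$. Suppose $e$ is real, even, integrable, and supported in $[-1,1]$, with $M[e]'\in L_2$. Because $K^*>0$ on $(-1,1)$, dominated convergence and Eq. (A.5) give

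$$\frac d{d\delta}\Lambda(K^*+\delta e)\Big|_{\delta=0}=\int M[e]'M[K_0]'-\int er.\tag{A.7}$$

By Lemmas 1 and 2, $D$ has a zero $z$ with $0<\operatorname{Re}z<3/2$. It is not real, since $D>0$ on the positive axis. Set

$$e(t)=(|t|^{z-1}-1)\mathbf 1_{\{|t|<1\}},\qquad e_1(t)=e(t)-|t|^{z-1}=-\max(1,|t|)^{z-1}.$$

Since $M[|t|^{z-1}]=D(z)|t|^{z-1}=0$, we have $M[e]=M[e_1]$. Moreover $e_1'\in L_2$, so Eq. (A.4) applies to its real and imaginary parts. At this complex $e$, the right side of Eq. (A.7) equals

$$\int(e_1-e)r=-\int|t|^{z-1}r(t)\,dt=\frac{2p(z-1)}{z(z+p)}D(3-z).$$

This is nonzero by Lemma 1. So the derivative in Eq. (A.7) is nonzero in the direction $\operatorname{Re}e$ or $\operatorname{Im}e$. A small step of the appropriate sign, followed by normalization, gives a seed $K$ with $\Lambda(K)<0$.

The minimum of $\lambda\beta(K)+\|N'\|\,\|M[K]'\|$ over rescalings of a seed is a strictly increasing function of $T(K)$. By Eq. (A.6) it equals $D(3)$ for $K^*$, and it is smaller for the new seed. Thus $T(K)<T^*_{k,1}$. The second assertion follows from Theorem 1 and Eq. (5).

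(b) Let $K$ be a smooth compactly supported seed and put $M=M[K]$. Let $z_1,\dots,z_l$ be zeros of $D$ with real parts $\sigma_i\in(0,3/2)$. Take the list closed under conjugation, with no zero repeated beyond its multiplicity. Define

$$\mathcal B(z)=\prod_{i=1}^l\frac{a-\bar z_i-z}{z_i-z}=\prod_{i=1}^l\Big(1+\frac{a-2\sigma_i}{z_i-z}\Big).$$

Then $|\mathcal B|=1$ on $\operatorname{Re}z=a/2$, and $\mathcal B(0)=\prod|a-z_i|/|z_i|\ge1$. Partial fractions give a real function $W$ such that

$$\mathcal B(z)-1=\begin{cases}\int_1^\infty v^{z-1}W(v)\,dv,&\operatorname{Re}z<\min\sigma_i,\\[2pt]-\int_0^1v^{z-1}W(v)\,dv,&\operatorname{Re}z>\max\sigma_i.\end{cases}\tag{A.8}$$

Here $W$ is a linear combination of the functions $v^{-z_i}\log^jv$, with $j$ below the listed multiplicity of $z_i$. Put

$$K_1(t)=K(t)+\int_1^\infty K(vt)W(v)\,dv.$$

This function is integrable and compactly supported, with $\int K_1=\mathcal B(0)$. It is obtained by composing the $l$ maps $K\mapsto K+(a-2\sigma_i)\int_1^\infty K(v\,\cdot)v^{-z_i}dv$. Hence

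$$\beta(K_1)\le\Big(1+\frac a{2k}\Big)^l\beta(K).$$

For $t>0$ and $\operatorname{Re}z<2$,

$$\int_0^\infty v^{1-z}M'(vt)\,dv=t^{z-2}D(z)\int_0^\infty y^{1-z}K'(y)\,dy.$$

This vanishes at each $z_i$ to at least the listed multiplicity. Therefore $\int_0^\infty vM'(vt)W(v)\,dv=0$, and for $t\ne0$,

$$M[K_1]'(t)=M'(t)-\int_0^1vM'(vt)W(v)\,dv.$$

The right side is smooth on $\mathbb R$, so the even function $M[K_1]$ extends smoothly across zero. Differentiate $m-1$ more times and use Eq. (A.8). On $\operatorname{Re}z=a/2$ this gives

$$\int_0^\infty M[K_1]^{(m)}(t)\,t^{m-z}dt=\mathcal B(z)\int_0^\infty M^{(m)}(t)\,t^{m-z}dt.$$

By the Mellin–Plancherel identity, $\|M[K_1]^{(m)}\|=\|M^{(m)}\|$. Evaluating $T$ at the seed $K_1/\mathcal B(0)$ and using Lemma 3(b),

$$\frac{T^\circ_{k,m}}{T^*_{k,m}}\le\Big(1+\frac a{2k}\Big)^{la/(2k)}\prod_{i=1}^l\frac{|z_i|^2}{|a-z_i|^2}.\tag{A.9}$$

The numbers $|d_s|$ are at most 2, decrease in $s$, and tend to 2 as $k\to\infty$. Summation by parts shows that $D_k(z)\to2(1-2^{1-z})\zeta(z)$ locally uniformly on $\operatorname{Re}z>0$. The zeros of the limit there are the nontrivial zeros $\rho$ of $\zeta$ and the points $\omega_j=1+2\pi ij/\log2$, $j\ne0$.

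By Hurwitz's theorem, any finite list of these that is closed under conjugation is a limit of such lists for $D_k$. Let $k\to\infty$ in Eq. (A.9), and then enlarge the list. It remains to evaluate two products.

For $\xi(z)=\frac12z(z-1)\pi^{-z/2}\Gamma(z/2)\zeta(z)$, Hadamard's formula reads $\xi(z)=\frac12\prod_\rho(1-z/\rho)$, with zeros taken in order of $|\operatorname{Im}\rho|$ (Edwards, 1974, Chapter 2). Thus

$$\prod_\rho\frac{|a-\rho|}{|\rho|}=2\xi(a)=\frac{2m\,(2m+1)!!\,\zeta(2m+1)}{(2\pi)^m}.$$

Euler's product for the hyperbolic sine gives

$$\prod_{j\ne0}\frac{|a-\omega_j|}{|\omega_j|}=\frac{\sinh(m\log2)}{2m\sinh(\frac12\log2)}=\frac{\sqrt2\,2^m(1-4^{-m})}{2m}.$$

Every factor in these products exceeds one, and the product of the two right sides is $\sqrt{\gamma_m}$. ■
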